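# A short convergence proof for the smoothing Gauss–Newton method for the generalized HLCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Xiu and Zhang for their smoothing Gauss–Newton method for the generalized horizontal linear complementarity problem. Under the column $P_0$- and $R_0$-properties, an infinite sequence of iterates is bounded and has a stationary limit point. If the row $P_0$-property also holds and the linear equations are consistent, every limit point is a solution. If moreover the column $P$-property holds, the sequence converges Q-quadratically. The proof rests on the homogeneity of the smoothing function and on one monotone quantity. It uses no nonsmooth analysis.

*MSC:* 90C33; 65H10

*Keywords:* Generalized horizontal linear complementarity problem; Smoothing Gauss–Newton method; Positive homogeneity; Quadratic convergence

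## 1. Introduction

For data $A,B\in\mathbb R^{m\times n}$ and $q\in\mathbb R^m$, the generalized horizontal linear complementarity problem asks for $w=(x,y)\in\mathbb R^{2n}$ with

$$Ax-By=q,\qquad x\ge0,\quad y\ge0,\quad x^{\mathrm T}y=0. \tag{1}$$

The case $m=n$ is the horizontal LCP, and (1) is itself an instance of the extended LCP of Mangasarian and Pang [11].

Xiu and Zhang [13] proposed a smoothing Gauss–Newton method for (1), built on Fischer's function [3]. Their Theorems 10–12 establish its global and local quadratic convergence under $P_0$-, $R_0$- and $P$-type assumptions. Other smoothing methods for related problems are analyzed in [6,7,9,12]. We know of no other proof for the method of [13].

The proof in [13] relies on Clarke's generalized Jacobian and on four results that are not proved there:

- strong semismoothness of the smoothing function, from Jiang [8];
- boundedness of level sets, for which the reader is referred to an argument of Kanzow [9];
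- convergence of the damped Gauss–Newton method;
- a uniqueness theorem of Gowda [4].

In this paper we prove the same theorems, for the same algorithm and under the same assumptions, using only calculus and linear algebra. Two observations make the proof short.

First, the smoothing function is positively homogeneous when the smoothing parameter is counted as a variable. This makes the merit function continuously differentiable and, under the $R_0$-property, coercive. Through Euler's identity it also gives the linearization error at a solution in closed form, so generalized Jacobians and semismoothness are not needed.

Second, the norm of the smoothed residual plus $\sqrt{2n}$ times the smoothing parameter never increases, whichever step is taken. This bounds the iterates and makes the residual norms converge. It replaces the three-way partition of the iterations and the summation of errors in [13].

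Several ingredients have precedents. Lemmas 2 and 4 below come from [13], the latter following Facchinei and Soares [2], and we reprove both in a few lines. The overall order of the argument is also that of [13]. The facts in Lemma 3 are known [8,13]. Homogeneity is a standard tool for $R_0$-conditions [5] and for the semismoothness of norms [1], and Mangasarian [10] used Euler's identity for $|x|$ to simplify a Newton step. Merit functions that include the smoothing parameter appear in [12]. Our contribution is the shorter proof. No cited result is used in it.

Section 2 fixes the matrix properties, Section 3 states the method, Section 4 contains the convergence proof, and Section 5 gives some final remarks. Throughout, $M=[A,-B]$, the norm is Euclidean, $(u,v)$ denotes a stacked column vector, and $\operatorname{sgn}$ acts componentwise with $\operatorname{sgn}0=0$.

## 2. $P_0$-property and related conditions

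**Definition 1.** The pair $\{A,B\}$ has

- the *column $P_0$-property* if $Au=Bv$ and $\operatorname{sgn}u=-\operatorname{sgn}v$ imply $u=v=0$;
- the *row $P_0$-property* if $\operatorname{sgn}(A^{\mathrm T}s)=-\operatorname{sgn}(B^{\mathrm T}s)$ implies $A^{\mathrm T}s=B^{\mathrm T}s=0$;
- the *$R_0$-property* if (1) with $q=0$ has no nonzero solution;
- the *column $P$-property* if $Au=Bv$ and $u_iv_i\le0$ for all $i$ imply $u=v=0$.

The equation $\operatorname{sgn}u=-\operatorname{sgn}v$ says that, for each $i$, either $u_iv_i<0$ or $u_i=v_i=0$. Thus the first two definitions are those of [13] in contrapositive form. The column $P$-property clearly implies the column $P_0$- and $R_0$-properties. The condition $\operatorname{rank}[A,-B]=\operatorname{rank}[A,-B,q]$ of [13] will be written $q\in\operatorname{range}M$.

For $a,b\in\mathbb R^n$ put

$$Q(a,b)=\begin{bmatrix}A&-B\\ \operatorname{diag}(a)&\operatorname{diag}(b)\end{bmatrix},\qquad \mathcal D=\{(a,b):(1-a_i)^2+(1-b_i)^2\le1\text{ for all }i\}.$$

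**Lemma 2.** (a) *Under the column $P_0$-property, $Q(a,b)$ is injective whenever all $a_i,b_i$ are positive.*

(b) *Under the column $P$-property, there is $c>0$ with $\|Q(a,b)z\|\ge c\|z\|$ for all $(a,b)\in\mathcal D$ and $z\in\mathbb R^{2n}$.*

**Proof.** Let $Q(a,b)(u,v)=0$, so that $Au=Bv$ and $a_iu_i=-b_iv_i$. If all $a_i,b_i$ are positive, then $\operatorname{sgn}u=-\operatorname{sgn}v$, which gives (a). If $(a,b)\in\mathcal D$, then $a_i,b_i$ are nonnegative and not both zero, so $u_iv_i\le0$. Hence in case (b) the function $\|Q(a,b)z\|$ has no zero on the compact set $\mathcal D\times\{\|z\|=1\}$. Take $c$ to be its minimum there. □

## 3. Smoothing Gauss–Newton method

For $w=(x,y)$ and $\mu\in\mathbb R$ define

$$\rho_i=\sqrt{x_i^2+y_i^2+2\mu^2},\qquad \Phi_i(w,\mu)=x_i+y_i-\rho_i,\qquad H(w,\mu)=(Mw-q,\ \Phi(w,\mu)),$$

and let $F(w)=H(w,0)$. Since $\Phi_i(w,0)=0$ exactly when $x_i,y_i\ge0$ and $x_iy_i=0$, the zeros of $F$ are the solutions of (1). Since $\rho_i$ is the norm of $(x_i,y_i,\sqrt2\mu)$, the map $H$ is globally Lipschitz, and

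$$\|H(w,\mu)-H(w,\mu')\|\le\sqrt{2n}\,|\mu-\mu'|. \tag{2}$$

Where $\rho_i>0$, the partial derivatives of $\Phi_i$ in $x_i$ and $y_i$ are

$$a_i=1-x_i/\rho_i,\qquad b_i=1-y_i/\rho_i .$$

For $\mu>0$ these numbers are positive, $(a,b)\in\mathcal D$, and the Jacobian of $H$ in $w$ is $J(w,\mu)=Q(a,b)$.

Put $r=\frac12\|H\|^2$ and $g=\nabla_wr$, so that $g=J^{\mathrm T}H$ for $\mu>0$. By Lemma 3(i) below, $g$ also exists at $\mu=0$. A point $w$ is *stationary* if $g(w,0)=0$. We write $H^k,J_k,r^k,g^k$ for the values at $(w^k,\mu_k)$.

**Algorithm (I)** (Xiu and Zhang [13])

*Step 0.* Choose $\sigma,\alpha,\eta\in(0,1)$, $\gamma>0$, $w^0\in\mathbb R^{2n}$ and $\mu_0>0$. Put $\tau_0=1$ and $k=0$.

*Step 1 (direction).* Stop if $\mu_k=0$. Otherwise find $d^k$ from

$$J_k^{\mathrm T}(J_kd^k+H^k)=0. \tag{3}$$

*Step 2 (fast step).* Form

$$\bar w=w^k+d^k,\qquad \bar\tau=\min\{\tau_k,\|F(\bar w)\|^2\},\qquad \bar\mu=\min\{\bar\tau,\eta\}\mu_k.$$

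If $g^k\ne0$ and $r(\bar w,\bar\mu)\le\eta r^k$, put $(w^{k+1},\mu_{k+1},\tau_{k+1})=(\bar w,\bar\mu,\bar\tau)$ and skip Step 3.

*Step 3 (safe step).* Put $w^{k+1}=w^k+\lambda_kd^k$, where $\lambda_k$ is the largest $\lambda\in\{1,\alpha,\alpha^2,\dots\}$ with

$$r(w^k+\lambda d^k,\mu_k)\le r^k+\sigma\lambda\,(g^k)^{\mathrm T}d^k. \tag{4}$$

If

$$\|g(w^{k+1},\mu_k)\|\le\gamma\mu_k, \tag{5}$$

put $\tau_{k+1}=\min\{\tau_k,\|F(w^{k+1})\|^2\}$ and $\mu_{k+1}=\min\{\tau_{k+1},\eta\mu_k\}$. If (5) fails, leave $\tau$ and $\mu$ unchanged.

*Step 4.* Increase $k$ by one and return to Step 1.

**Remark.** (1) Under the column $P_0$-property the algorithm is well defined. Indeed, $J_k$ is injective by Lemma 2(a), so (3) has a unique solution. If $g^k\neq0$, then $(g^k)^{\mathrm T}d^k=-\|J_kd^k\|^2<0$, so $\lambda_k$ exists. If $g^k=0$, then $d^k=0$ and Step 3 gives $w^{k+1}=w^k$, as prescribed in [13]. Our $\tau_k$ is called $\sigma_k$ there.

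(2) Let $K$ be the set of iterations that take the fast step or satisfy (5). Outside $K$, neither $\mu$ nor $\tau$ changes, whereas

$$\mu_{k+1}\le\eta\mu_k\quad\text{and}\quad \mu_{k+1}\le\max\{1,\mu_0\}\,\|F(w^{k+1})\|^2\qquad(k\in K). \tag{6}$$

(3) The parameters $\mu$ and $\tau$ can only reach zero together, and $\tau$ does so only at a zero of $F$. So if the algorithm stops, its last iterate solves (1).

## 4. Theoretical analysis

We first draw three consequences from homogeneity.

**Lemma 3.** (i) *The function $r$ is continuously differentiable on $\mathbb R^{2n}\times\mathbb R$.*

(ii) *Under the $R_0$-property, there is $\kappa>0$ with $\|F(w)\|\ge\kappa\|w\|-\|q\|$ for all $w$.*

(iii) *If $w^*$ solves (1), then as $w\to w^*$ and $\mu\downarrow0$,*

$$H(w,\mu)-J(w,\mu)(w-w^*)=O(\|w-w^*\|^2+\mu).$$

**Proof.** (i) As a function of $z=(x_i,y_i,\mu)$, the square $\Phi_i^2$ is smooth for $z\ne0$ and positively homogeneous of degree two. So it is $O(\|z\|^2)$ and its gradient is $O(\|z\|)$. It is therefore $C^1$, with gradient zero at $z=0$.

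(ii) The map $F(w)+(q,0)=(Mw,\Phi(w,0))$ is continuous and positively homogeneous of degree one. By the $R_0$-property it vanishes only at $0$. Let $\kappa$ be the minimum of its norm on the unit sphere.

(iii) Euler's identity for $\Phi_i$, which is also immediate from the formulas for $a_i$ and $b_i$, reads

$$\Phi_i=a_ix_i+b_iy_i-2\mu^2/\rho_i.$$

Since $Mw^*=q$, the first $m$ components of $H-J(w-w^*)$ vanish, and the others are exactly

$$a_ix_i^*+b_iy_i^*-2\mu^2/\rho_i .$$

Here $2\mu^2/\rho_i\le\sqrt2\mu$. The term $a_ix_i^*$ is zero unless $x_i^*>0$. In that case $y_i^*=0$ and

$$a_i=\frac{y_i^2+2\mu^2}{\rho_i(\rho_i+x_i)}=O(\|w-w^*\|^2+\mu^2),$$

because the denominator tends to $2(x_i^*)^2>0$. The term $b_iy_i^*$ is symmetric. □

**Lemma 4.** *If the row $P_0$-property holds and $q\in\operatorname{range}M$, then every stationary point solves (1).*

**Proof.** Let $g(w,0)=0$, and put $s=Mw-q$ and $\Phi=\Phi(w,0)$. Then

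$$(A^{\mathrm T}s)_i=-a_i\Phi_i,\qquad (B^{\mathrm T}s)_i=b_i\Phi_i,$$

where the right-hand sides are read as zero if $\Phi_i=0$. If $\Phi_i\ne0$, then $\rho_i>0$ and $a_i,b_i>0$, since $x_i=\rho_i$ or $y_i=\rho_i$ would force $\Phi_i=0$. Hence

$$\operatorname{sgn}(B^{\mathrm T}s)=\operatorname{sgn}\Phi=-\operatorname{sgn}(A^{\mathrm T}s).$$

The row $P_0$-property gives $M^{\mathrm T}s=0$, and so $\Phi=0$. Finally, $s$ lies in $\operatorname{range}M$ and is orthogonal to it, so $s=0$. □

The following theorem contains Theorems 10 and 11 of [13].

**Theorem 5.** *Let $\{A,B\}$ have the column $P_0$- and $R_0$-properties, and let Algorithm (I) produce an infinite sequence $\{w^k,\mu_k\}$. Then*

(a) *$\{w^k\}$ is bounded, $K$ is infinite and $\mu_k\downarrow0$;*

(b) *some limit point of $\{w^k\}$ is stationary, and $\liminf_{k\to\infty}\|g(w^{k+1},\mu_k)\|=0$;*

(c) *if also the row $P_0$-property holds and $q\in\operatorname{range}M$, then $\|H^k\|\to0$ and every limit point of $\{w^k\}$ solves (1).*

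**Proof.** Put

$$V_k=\|H^k\|+\sqrt{2n}\,\mu_k .$$

A fast step increases neither term. For a safe step, (2) and (4) give

$$\|H^{k+1}\|\le\|H(w^{k+1},\mu_k)\|+\sqrt{2n}(\mu_k-\mu_{k+1})\le\|H^k\|+\sqrt{2n}(\mu_k-\mu_{k+1}).$$

Thus $V_{k+1}\le V_k$ for every $k$.

(a) By (2), $\|F(w^k)\|\le V_k\le V_0$. Lemma 3(ii) then gives $\|w^k\|\le R:=(V_0+\|q\|)/\kappa$.

Suppose $K$ is finite. Then eventually $\mu_k$ is a constant $\mu>0$, every step is safe, and (5) fails. So the later iterates lie in the compact set

$$S=\{w:\|w\|\le R,\ \|g(w,\mu)\|\ge\gamma\mu\}.$$

On $S$ the direction $d=-(J^{\mathrm T}J)^{-1}g$ is continuous in $w$ and $g^{\mathrm T}d<0$. Hence $g^{\mathrm T}d\le-\delta$ on $S$ for some $\delta>0$. As $r(\cdot,\mu)$ is $C^2$, there is $C>0$ with

$$r(w+\lambda d,\mu)\le r(w,\mu)+\lambda g^{\mathrm T}d+C\lambda^2\qquad(w\in S,\ 0\le\lambda\le1).$$

So (4) holds for all $\lambda\le\min\{1,(1-\sigma)\delta/C\}$, and $\lambda_k\ge\lambda_*:=\min\{1,\alpha(1-\sigma)\delta/C\}$. Every later iteration therefore lowers $r$ by at least $\sigma\lambda_*\delta$, contradicting $r\ge0$. Thus $K$ is infinite, and $\mu_k\downarrow0$ by (6).

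(b) Since $V_k$ converges and $\mu_k\to0$, the norms $\|H^k\|$ tend to a limit $h$. By continuity, $\|F\|=h$ at every limit point of $\{w^k\}$. Choose a subsequence of $K$ along which $w^{k+1}$ converges, say to $w^*$. Along it, $g(w^{k+1},\mu_k)\to g(w^*,0)$ by Lemma 3(i). So it suffices to show that $g(w^*,0)=0$.

If there are infinitely many fast steps, then $h\le\sqrt\eta\,h$, so $h=0$. Then $w^*$ minimizes $r(\cdot,0)$, and $g(w^*,0)=0$. Otherwise (5) holds for all large $k\in K$, and $g(w^*,0)=0$ follows in the limit.

(c) Lemma 4 gives $F(w^*)=0$. Hence $h=0$, and $F$ vanishes at every limit point. □

**Corollary 6.** *If $\{A,B\}$ has the column $P_0$-, row $P_0$- and $R_0$-properties and $q\in\operatorname{range}M$, then the solution set of (1) is nonempty and bounded.*

**Proof.** Algorithm (I) either stops at a solution or, by Theorem 5, has one as a limit point. By Lemma 3(ii), every solution has norm at most $\|q\|/\kappa$. □

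It remains to prove Theorem 12 of [13].

**Theorem 7.** *Let $\{A,B\}$ have the column $P$- and row $P_0$-properties, let $q\in\operatorname{range}M$, and let Algorithm (I) produce an infinite sequence $\{w^k,\mu_k\}$. Then (1) has exactly one solution $w^*$, all but finitely many steps are fast, and*

(a) *$w^k\to w^*$ Q-quadratically;*

(b) *$\mu_k\to0$ Q-superlinearly.*

**Proof.** Theorem 5 applies. Two solutions $(x,y)$ and $(x',y')$ satisfy $A(x-x')=B(y-y')$ and

$$(x_i-x_i')(y_i-y_i')=-x_iy_i'-x_i'y_i\le0,$$

so they coincide. The bounded sequence $\{w^k\}$ therefore has a single limit point, the unique solution $w^*$, and $e_k:=\|w^k-w^*\|\to0$.

Consider a large $k$ with $k-1\in K$. All constants below are independent of $k$. Since $F$ is Lipschitz and $F(w^*)=0$, (6) gives $0<\mu_k=O(e_k^2)$. In particular $e_k>0$. By Lemma 3(iii),

$$H^k=J_k(w^k-w^*)+E^k,\qquad \|E^k\|=O(e_k^2). \tag{7}$$

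Substituting (7) into (3), with $\bar w=w^k+d^k$, we obtain

$$J_k^{\mathrm T}\big(J_k(\bar w-w^*)+E^k\big)=0.$$

Thus $J_k(\bar w-w^*)$ is the orthogonal projection of $-E^k$ onto the range of $J_k$. Lemma 2(b) now yields

$$c\,\|\bar w-w^*\|\le\|E^k\|=O(e_k^2). \tag{8}$$

For large $k$ this shows that $\bar w\ne w^k$, so $g^k\ne0$. Since $H$ is Lipschitz and $\bar\mu\le\mu_k$, it also gives

$$\|H(\bar w,\bar\mu)\|=O(e_k^2).$$

On the other hand, (7) and Lemma 2(b) give

$$\|H^k\|\ge ce_k-O(e_k^2).$$

Hence $r(\bar w,\bar\mu)\le\eta r^k$ for large $k$, and the fast step is taken.

We have shown that, for all large $k$, if $k-1\in K$ then step $k$ is fast, and in particular $k\in K$. Because $K$ is infinite, induction shows that all steps from some index on are fast. Then (8) reads $e_{k+1}=O(e_k^2)$, which is (a). Step 2 gives $\mu_{k+1}/\mu_k\le\|F(w^{k+1})\|^2\to0$, which is (b). □

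## 5. Final remarks

Theorems 5 and 7 recover every conclusion of Theorems 10–12 in [13], and strict complementarity is not assumed. Theorem 5(b) is slightly sharper than Theorem 10(c) of [13], which asserts only that either the lower limit is zero or $r^k\downarrow0$. The proof of Theorem 7 also rules out $g^k=0$, a case in which the algorithm bypasses the fast step and which the local analysis in [13] leaves implicit.

The assumption $m\ge n$ of [13] did not have to be stated. As noted there, the column $P_0$-property makes $A+B$ injective: apply Definition 1 with $v=-u$. If the row $P_0$-property holds as well, then $(A+B)^{\mathrm T}s=0$ implies $M^{\mathrm T}s=0$, so $\operatorname{rank}M=\operatorname{rank}(A+B)=n$. The problems covered by Theorems 5(c) and 7 are therefore square horizontal LCPs with $m-n$ redundant equations adjoined. Parts (a) and (b) of Theorem 5 carry no such restriction.

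## References

[1] F. Facchinei, J.S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[2] F. Facchinei, J. Soares, A new merit function for nonlinear complementarity problems and a related algorithm, SIAM J. Optim. 7 (1997) 225–247.

[3] A. Fischer, A special Newton-type optimization method, Optimization 24 (1992) 269–284.

[4] M.S. Gowda, On the extended linear complementarity problem, Math. Programming 72 (1996) 33–50.

[5] M.S. Gowda, An analysis of zero set and global error bound properties of a piecewise affine function via its recession function, SIAM J. Matrix Anal. Appl. 17 (1996) 594–609.

[6] N. Huang, C. Ma, A globally convergent damped Gauss–Newton method for solving the extended linear complementarity problem, J. Numer. Math. (2015), doi:10.1515/jnma-2015-0016.

[7] Z.-H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, Math. Programming 99 (2004) 423–441.

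[8] H. Jiang, Smoothed Fischer–Burmeister equation methods for the complementarity problem, Report, Department of Mathematics, University of Melbourne, 1997.

[9] C. Kanzow, Some noninterior continuation methods for linear complementarity problems, SIAM J. Matrix Anal. Appl. 17 (1996) 851–868.

[10] O.L. Mangasarian, A generalized Newton method for absolute value equations, Optim. Lett. 3 (2009) 101–108.

[11] O.L. Mangasarian, J.S. Pang, The extended linear complementarity problem, SIAM J. Matrix Anal. Appl. 16 (1995) 359–368.

[12] L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Programming 87 (2000) 1–35.

[13] N. Xiu, J. Zhang, A smoothing Gauss–Newton method for the generalized HLCP, J. Comput. Appl. Math. 129 (2001) 195–208.
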